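# How Many Horizons Does Unrolling Need? A First-Order Framework for Multi-Level Programming Beyond Lower-Level Singleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolling replaces the lower-level solution of a hierarchical program by the $K$-th iterate of a first-order method. It is known to be consistent when solutions are unique and, with two levels, when ties are broken optimistically. Otherwise it can fail, because the leader overfits the horizon $K$. We determine the exact remedy for tame (e.g., semialgebraic or analytic) problems with a convex follower. A leader with $n$ variables can overfit $n$ widely separated horizons, but not $n+1$. For a min–max hierarchy of leaders with dimensions $n_1,\dots,n_L$, we prove that $\prod_i(n_i+1)$ separated horizons give convergence at a polynomial rate. We also prove that this number is necessary for every order-preserving way of combining unrolled losses. No uniqueness, semicontinuity or constraint qualification is assumed. The same principle yields a parameter-free method that recovers the value and the solution set of a multi-level program of any depth, again at a polynomial rate. For gradient descent on a nonconvex follower, no choice of horizons works.

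## 1 Introduction

Multi-Level Programs (MLPs) describe decisions taken in sequence, each anticipating the optimal reaction of the later ones. Hyper-parameter optimization has two levels, and tuning a model against a data-poisoning adversary has three. We consider $L$ leaders who choose $x_i\in X_i\subset\mathbb R^{n_i}$ in turn, where $X_i$ is nonempty and compact and $n_i\ge1$. Write $x=(x_1,\dots,x_L)\in X$ and $n=\sum_i n_i$. A follower then chooses $y$ in a compact convex set $Y\subset\mathbb R^m$ according to

$$S_0(x)=Y,\qquad S_j(x)=\arg\min_{y\in S_{j-1}(x)}f_j(x,y),\quad j=1,\dots,r.\tag{1}$$

Here $f_1$ is the Lower-Level (LL) objective, and $f_2,\dots,f_r$ break its ties. The Lower-Level Singleton (LLS) condition says that $S_1(x)$ is a single point. We do not assume it.

Let $F$ be an Upper-Level (UL) objective that is constant on $S_r(x)$, and call this constant $\varphi(x)$. The choice $f_2=F$ gives the optimistic model, $f_2=-F$ the pessimistic model, and $f_2=\frac12\|y\|^2$ the minimum-norm model. The *min–max hierarchy* has the value

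$$v=\inf_{x_1\in X_1}\ \sup_{x_2\in X_2}\ \inf_{x_3\in X_3}\cdots\ \varphi(x).\tag{2}$$

For $L=1$ this is a bi-level program with a prescribed selection rule.

In the *general MLP*, leader $i$ has its own objective $F^i$, with reduced form $\varphi^i$. Starting from $M_{L+1}=X$, put

$$M_i=\{x\in M_{i+1}:\ \varphi^i(x)\le\varphi^i(x')\ \text{ for all }x'\in M_{i+1}\text{ with }x'_{<i}=x_{<i}\}.\tag{3}$$

The solution set is $M_1$ and the optimal value is $\inf_{M_2}\varphi^1$. The leaders' objectives need not be convex, so $m=0$ gives the usual nonconvex $L$-level program. The difficulty is that the reduced objectives need not be semicontinuous, and the sets $M_i$ need not be closed.

**Table 1.** Guarantees for unrolling. Necessity refers to the monotone surrogates of Definition 2.

| Setting | Guarantee | Source |
|---|---|---|
| Unique solutions below the top level | One horizon per level | Franceschi et al. (2018); Sato et al. (2021) |
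| One leader, optimistic convex follower | One horizon | Liu et al. (2020; 2021a) |
| One leader, arbitrary convex selection rule | Exactly $n+1$ horizons | Theorems 1, 3, 4 |
| Min–max hierarchy | Exactly $\prod_i(n_i+1)$ horizons | Corollary 1 |
| General MLP of any depth | Parameter-free polynomial rate | Theorem 2 |
| Gradient descent, nonconvex follower | No schedule of horizons works | Theorem 5 |

### 1.1 Related Work

Franceschi et al. (2018) proved that minimizers of the unrolled objective converge under LLS. Sato et al. (2021) extended this to any number of levels, assuming uniqueness at each level below the top. Our starting point is the Bi-level Descent Aggregation (BDA) of Liu et al. (2020), which removed LLS for the optimistic bi-level model. Its sequel (Liu et al., 2021a) also removed UL strong convexity and continuity of the solution map.

Other work without LLS also concerns two levels. Arbel and Mairal (2022) and Vicol et al. (2022) study the solution selected by the inner algorithm. Masiha et al. (2026) treat solution sets that are manifolds, and Cao et al. (2026) treat the pessimistic model. When there is no leader variable, nested convex problems of the form (1) are studied by Cabot (2005), Sabach and Shtern (2017) and Shafiei et al. (2021).

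MLPs are computationally hard (Jeroslow, 1985), and polynomial bi-level programs already have very irregular value functions (Bolte et al., 2024). Like Liu et al. (2020), we study global solutions of the surrogate problems. Explicit polynomial data can be handled by quantifier elimination, whose complexity also involves the product $\prod_i(n_i+1)$ (Basu et al., 1996). For quasianalytic data, the decision procedure of D. J. Miller (2010) needs an oracle for exact identities. Our method only evaluates objectives and their $y$-gradients.

We borrow several ideas. Liu et al. (2021b) maximize the UL loss along a trajectory, for optimistic problems with an optimized initialization. Gabrielov and Vorobjov (2009) use a chain of separated scales to approximate the topology of tame sets. Our parameter selection is the method of Lepski (1990), and our lower bound is a comparison game in the style of Ehrenfeucht (1961).

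### 1.2 Our Contributions

We propose Multi-Horizon Aggregation (MHA), in which every leader is judged by its worst result over several horizons.

- We give a proof recipe based on one pointwise property of the inner iteration. Under it, MHA solves (2) at a polynomial rate with $\prod_i(n_i+1)$ horizons, whatever the dimension of the follower.
- We prove a matching lower bound. This characterizes the schedules of horizons for which monotone surrogates can be consistent.
- We obtain a parameter-free method for (3). We know of no published black-box method that converges at arbitrary depth without uniqueness or a regularity condition on the solution maps.
- We show that $n+1$ horizons also repair ordinary unrolled gradient descent for convex followers, and that convexity cannot be dropped.

## 2 First-Order Methods for MLPs

### 2.1 Solution Strategies with a Single Horizon

An iteration module produces $y_K(x)$ in $K$ steps from a fixed $y_0\in Y$. The standard example is projected gradient descent,

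$$y_{k+1}=P_Y\big(y_k-s\nabla_yf_1(x,y_k)\big).\tag{4}$$

One then replaces $\varphi$ by $\varphi_K(x)=F(x,y_K(x))$.

Pointwise convergence of $\varphi_K$ does not justify this, since the leader's choice depends on $K$. In the optimistic bi-level model the dependence is harmless. Any limit of $(x_K,y_K(x_K))$ solves the LL problem, and an optimistic leader is entitled to every such pair. Other selection rules lack this protection.

### 2.2 Horizon Overfitting and a Counter-Example

**Example 1.** Let $X=Y=[0,1]$ and

$$f_1(x,y)=\tfrac x2(y-1)^2,\qquad F(x,y)=(y-\tfrac12)^2+\tfrac18(1-x)^2.\tag{5}$$

The minimum-norm response is $0$ at $x=0$ and $1$ elsewhere. Hence $\varphi(x)=\frac14+\frac18(1-x)^2$ is smooth and strongly convex, with minimum $\frac14$ at $x=1$.

Take any module for which $y_K$ is continuous and converges pointwise to this response. For large $K$, the intermediate value theorem gives an $x$ with $y_K(x)=\frac12$. Thus $\min\varphi_K\le\frac18$, and the optimal values do not converge to $\frac14$.

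For (4) with $s=1$ and $y_0=0$, we have $y_K(x)=1-(1-x)^K$. This converges uniformly away from $0$. The minimizers of $\varphi_K$ therefore tend to $0$, which is the *maximizer* of $\varphi$.

**Remark 1.** The leader exploits horizon $K$ by choosing $x$ of order $1/K$. The same $x$ cannot also exploit horizon $K^2$. Our results show that, in general, each leader variable can exploit only one scale of horizons.

## 3 Multi-Horizon Aggregation

### 3.1 Multi-Horizon Algorithmic Framework

For one leader, MHA takes horizons $K_1<\dots<K_{n+1}$ and solves

$$\inf_{x\in X}\ \max_{1\le j\le n+1}\varphi_{K_j}(x).\tag{6}$$

For $L$ leaders, set

$$D_i=\prod_{l>i}(n_l+1),\qquad D=D_0,$$

and take horizons $K_1<\dots<K_D$. Cut this list into consecutive runs of length $D_i$, called *$i$-blocks*. Each $(i-1)$-block $B$ consists of $n_i+1$ such $i$-blocks, which we denote by $B'\prec B$. Starting from $\Phi_L^{\{K\}}=\varphi_K$, define

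$$\Phi_{i-1}^B(x_{<i})=\begin{cases}\displaystyle\inf_{x_i\in X_i}\max_{B'\prec B}\Phi_i^{B'}(x_{\le i}),& i\text{ odd},\\[2mm] \displaystyle\sup_{x_i\in X_i}\min_{B'\prec B}\Phi_i^{B'}(x_{\le i}),& i\text{ even}.\end{cases}\tag{7}$$

The first leader minimizes $\Psi=\max_B\Phi_1^B$, and the estimate of $v$ is $\hat v=\inf\Psi$. We write $v_i(x_{\le i})$ for the exact value of (2) after $i$ moves, so that $v_L=\varphi$ and $v_0=v$.

### 3.2 Aggregated Iteration Modules

To follow (1), we aggregate the descent directions of all $r$ objectives, as BDA does for two. Given an integer $\nu\ge4$ and a horizon $K$, put $\epsilon_j=K^{-1/\nu^j}$ and run $K$ steps of

$$y_{k+1}=P_Y\Big(y_k-K^{-1/2}\sum_{j=1}^r\epsilon_1\cdots\epsilon_{j-1}\nabla_yf_j(x,y_k)\Big).\tag{8}$$

Each horizon uses its own run. The step size requires no knowledge of smoothness constants.

## 4 Theoretical Investigations

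We first give a proof recipe (Section 4.1) and apply it to (8) (Section 4.2). We then prove the matching lower bound (Section 4.3) and return to ordinary gradient descent (Section 4.4). All proofs are in the Appendix.

A set or function is *tame* if it is definable in a fixed polynomially bounded o-minimal expansion of the real field (van den Dries and Miller, 1996). The reader may take this to mean globally subanalytic. On compact boxes, this class contains polynomials, sigmoid and cross-entropy losses, and their compositions with ReLU networks. Tameness is preserved by first-order definitions, in particular by $\inf$, $\sup$, $\arg\min$ and closure.

The sets $X_i$ are always tame, and all objectives and their approximations are bounded. We use the maximum norm for leader variables and the Euclidean norm for $y$. A *$b$-net* of $Z$ is a subset of $Z$ that contains a point within distance $b$ of each point of $Z$.

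### 4.1 A General Proof Recipe

**Definition 1.** A *gauge* is a tame function $\kappa$ with values in $(0,1]$. For $0<b\le a\le1$, a function $\tilde u$ is an *$(a,b)$-approximation* of $(u,\kappa)$ if

$$\kappa(x')\ge a\ \text{ and }\ \|x-x'\|\le b\quad\Longrightarrow\quad|\tilde u(x)-u(x')|\le a.\tag{9}$$

We say that $\varphi_K$ *converges tamely* to $\varphi$ if there are a gauge $\kappa$ and $p\ge1$ such that every $\varphi_K$ is a $(K^{-1/p},K^{-p})$-approximation of $(\varphi,\kappa)$.

The gauge records how long the iteration takes to settle at $x'$. It may be discontinuous and have infimum zero, as in Example 1, so no uniform convergence is required. Property (9) is preserved when $a$ increases, or when $b$ or $\kappa$ decreases.

The following lemma is the source of the number $n+1$.

**Lemma 1.** Let $W$ be tame, let $Z\subset\mathbb R^d$ be nonempty, compact and tame, and let $\kappa$ be a gauge on $W\times Z$. There are $N\ge2$ and a gauge $\kappa'$ on $W$ with the following property. Suppose that

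$$0<b_j\le a_j\le1\quad(0\le j\le d),\qquad a_{j+1}\le b_j^N\quad(0\le j<d).\tag{10}$$

If $a_0\le\kappa'(w)$, then every $z\in Z$ admits an index $j$ and a point $z'\in Z$ with $\|z-z'\|\le b_j$ and $\kappa(w,z')\ge a_j$.

Thus at least one of $d+1$ separated approximations is reliable at any given decision. This lets us eliminate one leader.

**Proposition 1.** In the setting of Lemma 1, let $u$ be tame on $W\times Z$. Then $N$ and $\kappa'$ can be chosen, depending only on $u$ and $\kappa$, so that the following also holds. Suppose that (10) holds, that $\tilde u_j$ is an $(a_j,b_j)$-approximation of $(u,\kappa)$, and that $G$ is a $b_d$-net of $Z$. Then

$$w\mapsto\inf_{z\in G}\max_{0\le j\le d}\tilde u_j(w,z)$$

is an $(a_0^{1/N},b_d)$-approximation of $(\inf_zu(\cdot,z),\kappa')$.

The conclusion has the same form as the hypothesis, so the proposition can be iterated.

**Theorem 1.** Suppose that $\varphi_K$ converges tamely to a tame function $\varphi$. There are $N_0$ and $\theta>0$ such that, whenever $K_1\ge N_0$ and $K_{j+1}\ge K_j^{N_0}$ for all $j<D$:

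1. $|\hat v-v|\le K_1^{-\theta}$.
2. Every $x_1\in X_1$ lies within $1/K_1$ of a point $x_1'\in X_1$ with $v_1(x_1')\le\Psi(x_1)+K_1^{-\theta}$.

**Remark 2.** An $\varepsilon$-minimizer of $\Psi$ therefore lies within $1/K_1$ of an $(\varepsilon+2K_1^{-\theta})$-optimal decision. If $v_1$ happens to be lower semicontinuous, all limit points as $K_1\to\infty$ and $\varepsilon\to0$ are optimal. With a fixed separation exponent, the rate is also polynomial in the largest horizon.

### 4.2 Convergence Properties of MHA

**Assumption 1.** The set $Y$ is tame, and all objectives are tame and Lipschitz on $X\times Y$. Each $f_j(x,\cdot)$ is convex on $\mathbb R^m$, with a gradient that is Lipschitz in $y$ uniformly in $x$. Each UL objective is constant on $S_r(x)$.

The last requirement is automatic if $f_r(x,\cdot)$ is strictly convex.

**Proposition 2.** Under Assumption 1, there are $\nu_0$ and a gauge $\kappa$ such that, for all $\nu\ge\nu_0$ and all $K$, the function $\varphi_K$ given by (8) is a $(K^{-1/\nu^{r+1}},K^{-1})$-approximation of $(\varphi,\kappa)$. In particular, Theorem 1 applies.

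The exponents $N_0$ and $\nu_0$ are not known in practice. The next theorem removes the need to know them and covers the general model (3). We write $d_H$ for the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\ne\emptyset$.

**Theorem 2.** Suppose that Assumption 1 holds and that the $F^i$ take values in $[0,1]$. There is a deterministic algorithm, given in Appendix B.2, that knows only $X$, $Y$, $r$ and the dimensions, and has the following property. Given $T$, it performs $O(T^{n+2})$ steps of (8) and UL evaluations, and returns a number $\hat v_T$ and a finite set $\hat M_T$. For each problem there is $\theta>0$ such that, for all large $T$:

1. $d_H(\hat M_T,M_1)\le T^{-\theta}$.
2. $|\hat v_T-\inf_{M_2}\varphi^1|\le T^{-\theta}$ if $M_2\neq\emptyset$, and $\hat v_T>3/2$ otherwise.

**Remark 3.** The algorithm eventually detects whether an optimal solution exists. The normalization is harmless, since composing $F^i$ with $t\mapsto\frac12+\frac{t}{2(1+|t|)}$ changes none of the sets $M_i$.

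### 4.3 Optimality of the Number of Horizons

One might hope to use fewer horizons by replacing the maxima in (7) with averages, medians or some other rule. The following class contains all order-preserving rules of this kind.

**Definition 2.** A *monotone surrogate* on a finite set $H$ of horizons consists of maps $A_L,\dots,A_0$ between Euclidean spaces, each preserving the coordinatewise order. Its estimate of (2) is the number $A_0(V_0)$, where

$$V_L(x)=(\varphi_K(x))_{K\in H},\qquad V_{i-1}(x_{<i})=\operatorname*{opt}_{x_i\in X_i}A_i\big(V_i(x_{\le i})\big).$$

Here $\operatorname{opt}$ is the coordinatewise infimum for odd $i$ and the coordinatewise supremum for even $i$.

The intermediate dimensions are arbitrary, and no continuity is required. MHA is a monotone surrogate.

**Theorem 3.** Fix $n_1,\dots,n_L$ and an integer $N\ge2$. Let the module start at $y_0=0$ and be either (4) with $s=1$, or (8) with $r=2$, $f_2=\frac12\|y\|^2$ and any fixed $\nu$. There are a number $K_*$ and two minimum-norm problems (2) satisfying Assumption 1, with values $0$ and $1$, for which the following holds.

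If a finite set $H\subset[K_*,\infty)$ contains no horizons $K_1<\dots<K_D$ with $K_{j+1}\ge K_j^N$, then every monotone surrogate on $H$ has error at least $\frac12$ on one of the two problems.

The problems share an LL objective that is a diagonal convex quadratic in $y$. For (4) one can take $K_*=1$, and the iterates converge to the minimum-norm solution.

**Corollary 1.** Fix $n_1,\dots,n_L$, and let $H_t$ be finite sets of horizons with $\min H_t\to\infty$. The following are equivalent.

1. There are monotone surrogates on $H_t$, independent of the problem, whose estimates tend to $v$ whenever $\varphi_K$ converges tamely to a tame $\varphi$.
2. For every $N$ and all large $t$, the set $H_t$ contains $D=\prod_i(n_i+1)$ horizons $K_1<\dots<K_D$ with $K_{j+1}\ge K_j^N$.

**Remark 4.** Long horizons are thus unavoidable in the worst case. Take (4) and $N=2$. The proof of Theorem 3 gives an LL objective that is piecewise polynomial of degree four. A monotone surrogate then fails on one of the two problems even if it uses *every* horizon between $2$ and $2^{2^{D-1}}$.

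### 4.4 Extending Existing Theories Beyond LLS

Let $L=1$. Without LLS, iteration (4) selects a solution $y_\infty(x)$ of its own. Liu et al. (2020) showed that this need not be the optimistic solution. Example 1 shows that single-horizon unrolling need not even minimize $\varphi_\infty(x)=F(x,y_\infty(x))$. The next theorem repairs this without requiring $\varphi_\infty$ to be tame.

**Theorem 4.** Suppose that Assumption 1 holds with $L=r=1$, except that $F$ need not be constant on $S_1(x)$. Let $f_1(x,\cdot)$ be $\Lambda$-smooth, let $\nabla_yf_1$ be Lipschitz on $X\times Y$, and use (4) with $0<s\le1/\Lambda$. Then $\varphi_K$ converges tamely to $\varphi_\infty$. Moreover, there is $N_0$ such that, if $K_1\to\infty$ and $K_{j+1}\ge K_j^{N_0}$, then

$$\min_{x\in X}\max_{1\le j\le n+1}\varphi_{K_j}(x)\ \longrightarrow\ \inf_X\varphi_\infty.$$

The minimizers eventually lie within $1/K_1$ of points $x'$ with $\varphi_\infty(x')\to\inf_X\varphi_\infty$.

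By Theorem 3, $n$ horizons do not suffice. For nonconvex followers, no number does.

**Theorem 5.** Let $0<s\le\frac12$, and let $H_t$ be any finite sets of horizons with $\min H_t\to\infty$. There is a semialgebraic problem with $n=1$, $m=4$ and $f_1(x,\cdot)$ nonconvex and $2$-smooth on $Y$, such that:

1. Iteration (4) converges for every $x$, and $\varphi_\infty\equiv1$.
2. For infinitely many $t$, some $x$ satisfies $\varphi_K(x)=0$ for all $K\in H_t$.

For these $t$, a monotone surrogate assigns this problem a value no larger than it assigns to $F\equiv0$. It therefore cannot be consistent on both.

## 5 Conclusions

Beyond LLS and optimism, the consistency of unrolling is governed by the dimensions of the leaders. One leader needs $n+1$ separated horizons, and a min–max hierarchy needs $\prod_i(n_i+1)$. The same argument solves tame MLPs of any depth at a polynomial rate.

The results have limits. The surrogates are optimized globally, and the rate exponents depend on the problem and can be very small. The exact count concerns monotone surrogates for (2), and we do not claim that the number of horizons used for (3) is optimal. We report no experiments.

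# Appendix

Appendices A–D contain the proofs for Sections 4.1–4.4, in that order. We use three known facts.

**(F1) Dimension.** A nonempty tame set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. The graph of a tame function has the same dimension as its domain (van den Dries, 1998, Chapter 4).

**(F2) Uniform growth.** If $g:W\times(0,1]\to(0,\infty)$ is tame, there are an integer $q\ge1$ and a gauge $\gamma$ on $W$ such that

$$g(w,t)>t^q\qquad\text{for }0<t\le\gamma(w).$$

Indeed, $g(w,t)\sim c(w)t^{\lambda(w)}$ as $t\downarrow0$, where $c(w)>0$ and $\lambda$ takes only finitely many values (C. Miller, 1994, Proposition 5.2). Take $q$ larger than all of them. Let $\gamma(w)$ be half the supremum of those $t_0\le1$ for which the inequality holds on $(0,t_0]$.

**(F3) Projected gradient descent.** Let $h$ be convex and $\Lambda$-smooth, and let $0<s\le1/\Lambda$. The map $y\mapsto P_Y(y-s\nabla h(y))$ is nonexpansive. Its iterates converge to a minimizer of $h$ on $Y$, their distance to each such minimizer is nonincreasing, and

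$$h(y_K)-\min_Yh\le\frac{\operatorname{diam}(Y)^2}{2sK}$$

(Beck, 2017, Chapters 5, 6 and 10).

## A Proofs of Section 4.1

### A.1 Proof of Lemma 1

Put $\Sigma_d(w)=Z$. For $j=d,\dots,0$, let $\Sigma_{j-1}(w)$ be the set of $z$ such that $(z,0)$ lies in the closure of the graph of $\kappa(w,\cdot)$ restricted to $\Sigma_j(w)$. These sets are compact and nested, and they form tame families in $w$.

Since $\kappa>0$, the set $\Sigma_{j-1}(w)\times\{0\}$ is disjoint from that graph. By (F1), the dimension drops at every step until the set is empty. Hence $\Sigma_{-1}(w)=\emptyset$.

With the convention $\operatorname{dist}(z,\emptyset)=\infty$, define

$$g(w,t)=\inf\Big(\{1\}\cup\big\{\kappa(w,z):\ 0\le j\le d,\ z\in\Sigma_j(w),\ \operatorname{dist}(z,\Sigma_{j-1}(w))\ge t\big\}\Big).$$

This tame function is positive. Otherwise, for some $j$, compactness would give a point of $\Sigma_{j-1}(w)$ at distance at least $t$ from $\Sigma_{j-1}(w)$. Take $q$ and $\gamma$ from (F2), and set

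$$N=2q,\qquad\kappa'(w)=\min\{\gamma(w),\,g(w,1),\,\tfrac12\}.$$

Assume (10) and $a_0\le\kappa'(w)$. Then all $a_j$ and $b_j$ are at most $\kappa'(w)$. Given $z$, let $j$ be the least index with $\operatorname{dist}(z,\Sigma_j(w))\le b_j$. It exists because $z\in\Sigma_d(w)$. Let $z'$ be a nearest point of $\Sigma_j(w)$.

If $j=0$, then $\kappa(w,z')\ge g(w,1)\ge a_0$. If $j>0$, then $b_j\le b_{j-1}^2\le b_{j-1}/2$, and minimality of $j$ gives

$$\operatorname{dist}(z',\Sigma_{j-1}(w))\ge b_{j-1}-b_j\ge b_{j-1}^2.$$

Therefore $\kappa(w,z')\ge g(w,b_{j-1}^2)>b_{j-1}^{2q}\ge a_j$. ∎

### A.2 Proof of Proposition 1

Write $u_*(w)=\inf_zu(w,z)$. The function

$$g(w,t)=\sup\{\kappa(w,z):\ z\in Z,\ u(w,z)\le u_*(w)+t/2\}$$

is tame and positive. Take $q$ and $\gamma$ from (F2). Increase the $N$ of Lemma 1 so that $N\ge q$, and decrease its $\kappa'$ so that $\kappa'\le\min\{\gamma,\frac12\}$.

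Put $a=a_0^{1/N}$. Suppose that $a\le\kappa'(w')$ and $\|w-w'\|\le b_d$. Then $a_0\le a/2$.

*Lower bound.* For any $z\in Z$, Lemma 1 at $w'$ gives $j$ and $z'$ with $\kappa(w',z')\ge a_j$ and $\|(w,z)-(w',z')\|\le b_j$. Hence

$$\tilde u_j(w,z)\ge u(w',z')-a_j\ge u_*(w')-a.$$

*Upper bound.* Since $g(w',a)>a^q\ge a_0$, there is $z'$ with $\kappa(w',z')\ge a_0$ and $u(w',z')\le u_*(w')+a/2$. Choose $z\in G$ with $\|z-z'\|\le b_d$. For every $j$, property (9) gives

$$\tilde u_j(w,z)\le u(w',z')+a_j\le u_*(w')+a.\qquad∎$$

### A.3 Proof of Theorem 1

All the functions $v_i$ are tame. Let $\kappa_L=\kappa$ and $p_L=p$ be as in Definition 1. For $i=L,\dots,1$, apply Proposition 1 with $Z=G=X_i$, to $(v_i,\kappa_i)$ if $i$ is odd and to $(-v_i,\kappa_i)$ if $i$ is even. This gives an exponent $N_i$ and a gauge $\kappa_{i-1}$. Set $p_{i-1}=N_ip_i$.

The last gauge $\kappa_0$ is a positive constant. Choose $N_0\ge pp_0$ with $N_0^{-1/p_0}\le\kappa_0$, and put $\theta=1/p_0$. For an $i$-block $B$, set

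$$a_i(B)=(\min B)^{-1/p_i},\qquad b(B)=(\max B)^{-p}.$$

We claim that $\Phi_i^B$ is an $(a_i(B),b(B))$-approximation of $(v_i,\kappa_i)$. For $i=L$ this is the hypothesis. If $B'$ and $B''$ are consecutive $i$-blocks, then

$$a_i(B'')\le(\max B')^{-N_0/p_i}\le b(B')^{N_i}.$$

So (10) holds, and Proposition 1 carries the claim from $i$ to $i-1$. The case $i=0$ is part 1.

For part 2, apply Lemma 1 to $\kappa_1$ and the $n_1+1$ blocks of level $1$. It gives $B$ and $x_1'$ with $\|x_1-x_1'\|\le b(B)\le1/K_1$ and $\kappa_1(x_1')\ge a_1(B)$. By the claim,

$$v_1(x_1')\le\Phi_1^B(x_1)+a_1(B)\le\Psi(x_1)+K_1^{-\theta}.\qquad∎$$

## B Proofs of Section 4.2

### B.1 Proof of Proposition 2

*An error bound.* Let $f_j^*(x)$ be the minimum of $f_j(x,\cdot)$ on $S_{j-1}(x)$. By compactness, the tame function

$$g(x,t)=\inf\Big(\{1\}\cup\{f_j(x,y)-f_j^*(x):\ 1\le j\le r,\ y\in S_{j-1}(x),\ \operatorname{dist}(y,S_j(x))\ge t\}\Big)$$

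is positive. By (F2), there are $q$ and a gauge $\gamma$ such that, for $0<t\le\gamma(x)$ and $y\in S_{j-1}(x)$,

$$f_j(x,y)\le f_j^*(x)+t^q\quad\Longrightarrow\quad\operatorname{dist}(y,S_j(x))<t.\tag{11}$$

*Constants.* Choose $C\ge1$ that bounds $r$, $\operatorname{diam}(Y)^2$ and the Lipschitz constant of $F$. Let it also bound the sums over $j$ of the oscillations, the Lipschitz constants and the smoothness constants of the $f_j$. Set

$$\nu_0=3q+1,\qquad\kappa=\min\{\gamma,1/(2C)\}.$$

Let $\nu\ge\nu_0$ and $a=\epsilon_{r+1}=K^{-1/\nu^{r+1}}$. Suppose that $a\le\kappa(x')$ and $\|x-x'\|\le1/K$. Then $K\ge(2C)^{16}$. Define

$$h_{r+1}=0,\qquad h_j=f_j+\epsilon_jh_{j+1},\qquad\eta_j=\epsilon_j\cdots\epsilon_r.$$

Since $\epsilon_j=\epsilon_{j+1}^\nu$ and $\nu\ge4$, we have $\epsilon_j^{4/3}\le\eta_j\le\epsilon_j$.

*Induction over the objectives.* Fix $y^*\in S_r(x')$ and put $y^0=y_K(x)$. We construct points $y^j\in S_j(x')$ such that, for $j=1,\dots,r$,

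$$h_j(x',y^{j-1})\le h_j(x',y^*)+j\eta_j,\qquad\|y^j-y^{j-1}\|\le\epsilon_{j+1}^3.\tag{12}$$

Iteration (8) is projected gradient descent on $h_1(x,\cdot)$, with step $K^{-1/2}\le1/C$. By (F3) and Lipschitz continuity in $x$,

$$h_1(x',y^0)-h_1(x',y^*)\le\frac{C}{2\sqrt K}+\frac{2C}K\le K^{-1/3}\le\eta_1.$$

This is the first inequality of (12) for $j=1$. Now assume that inequality for some $j$. It implies

$$f_j(x',y^{j-1})-f_j^*(x')\le j\eta_j+C\epsilon_j\le2C\epsilon_{j+1}^\nu\le\epsilon_{j+1}^{3q}.$$

So (11), with $t=\epsilon_{j+1}^3$, provides $y^j$ and the second inequality.

If $j<r$, use $f_j(x',y^{j-1})\ge f_j(x',y^*)$ in the first inequality and divide by $\epsilon_j$. This gives

$$h_{j+1}(x',y^{j-1})\le h_{j+1}(x',y^*)+j\eta_{j+1}.$$

Replacing $y^{j-1}$ by $y^j$ costs at most $C\epsilon_{j+1}^3\le\epsilon_{j+1}^2\le\eta_{j+1}$. This completes the induction.

Finally, $F(x',y^r)=\varphi(x')$ and $\|y^r-y^0\|\le ra^3$. Hence

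$$|\varphi_K(x)-\varphi(x')|\le C(K^{-1}+ra^3)\le2C^2a^3\le a.\qquad∎$$

### B.2 Proof of Theorem 2

**Step 1: an exact recursion.** Let $\chi_i$ equal $0$ on $M_i$ and $1$ elsewhere. Define the tame functions

$$\psi_i=\varphi^i+2\chi_{i+1},\qquad w_i(x_{<i})=\inf_{x_{\ge i}}\psi_i(x),\qquad\Delta_i=\psi_i-\min\{1,w_i\}\ge0.$$

We have $\psi_i\le1$ on $M_{i+1}$ and $\psi_i\ge2$ elsewhere. Consequently $x\in M_i$ if and only if $\Delta_i(x)=0$. The number $w_1$ is the optimal value if $M_2\ne\emptyset$, and is at least $2$ otherwise.

**Step 2: a run with integer parameters $\nu,k\ge4$.** Put $c=r+L+2$ and

$$E_{L+1}=1,\qquad E_i=(1+n_i+\dots+n_L)E_{i+1},\qquad E=(n+1)E_1.$$

Use the horizons $K_j=k^{\nu^{cj}}$ for $1\le j\le E$, and let $\varphi_K^i$ be given by (8) with parameter $\nu$. Let $G=G_1\times\dots\times G_L$ be a $(1/K_E)$-net of $X$ with $O(K_E^n)$ points.

Cut the list of horizons into consecutive runs of length $E_i$, called *$i$-groups*. For an $i$-group $B$, put

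$$a_i(B)=(\min B)^{-1/\nu^{c-i}},\qquad b(B)=1/\max B.$$

Consecutive $i$-groups $B'$ and $B''$ satisfy

$$a_i(B'')=b(B')^{\nu^i}\le b(B')^\nu.\tag{13}$$

Start from $\chi_{L+1}^B=0$. For $i=L,\dots,1$ and an $i$-group $B$, let $B'$ range over the $(i+1)$-groups in $B$, and let $B_0$ be the first of them. Define

$$\psi_i^{B'}=\varphi^i_{\min B'}+2\chi_{i+1}^{B'},\qquad w_i^B(x_{<i})=\min_{x_{\ge i}\in G_i\times\dots\times G_L}\ \max_{B'}\psi_i^{B'}(x),$$

$$\chi_i^B(x)=\mathbf 1\big[\psi_i^{B_0}(x)-\min\{1,w_i^B(x_{<i})\}>2a_i(B)\big].$$

The run returns the number $\hat w=w_1^B$ for the first $1$-group $B$, together with

$$\hat M=\{x\in G:\ \chi_1^B(x)=0\text{ for every $1$-group }B\}.$$

Only values on $G$ are needed to compute these outputs.

**Step 3: correctness of the recursion.** We claim that there are gauges $\kappa_i\le\frac12$, independent of $\nu$ and $k$, such that $\chi_i^B$ is an $(a_i(B),b(B))$-approximation of $(\chi_i,\kappa_i)$ once $\nu$ exceeds a constant depending only on the problem. Both functions take values in $\{0,1\}$, so the conclusion of (9) then means equality.

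For $i=L+1$ take $\kappa_{L+1}=\frac12$. Assume the claim for $i+1$, and let $\kappa$ be a gauge from Proposition 2 that serves all the UL objectives. Then $\psi_i^{B'}$ is an $(a_{i+1}(B'),b(B'))$-approximation of $(\psi_i,\min\{\kappa,\kappa_{i+1}\})$.

Apply Proposition 1 with $Z=X_i\times\dots\times X_L$. Its exponent $N$ and its gauge $\kappa'$ depend only on the problem. For $\nu\ge N$, relation (13) gives (10), and $a_i(B)=a_{i+1}(B_0)^{1/\nu}$. Hence $w_i^B$ is an $(a_i(B),b(B))$-approximation of $(w_i,\kappa')$.

Let $\kappa_i(x)$ be the minimum of $\kappa(x)$, $\kappa_{i+1}(x)$, $\kappa'(x_{<i})$ and, where $\Delta_i(x)>0$, also $\Delta_i(x)/5$. Suppose that $\kappa_i(x')\ge a_i(B)$ and $\|x-x'\|\le b(B)$. The difference tested in $\chi_i^B(x)$ is then within $2a_i(B)$ of $\Delta_i(x')$. The latter is either $0$ or at least $5a_i(B)$. So the test returns $\chi_i(x')$, which proves the claim.

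**Step 4: accuracy of a run.** We show that there is an integer $\nu_*\ge4$, depending on the problem, such that

$$\max\{|\hat w-w_1|,\ d_H(\hat M,M_1)\}\le1/k\qquad\text{whenever }\nu,k\ge\nu_*.\tag{14}$$

The first $1$-group has $a_1(B)=k^{-\nu}$, so the bound on $\hat w$ follows from Step 3.

Let $x\in\hat M$. By (13), Lemma 1 applies to $\kappa_1$ on $X$ and the $n+1$ groups of level $1$. It gives $B$ and $x'$ with $\|x-x'\|\le b(B)\le1/k$ and $\kappa_1(x')\ge a_1(B)$. Thus $\chi_1(x')=\chi_1^B(x)=0$, so $x'\in M_1$. In particular, $\hat M$ is empty if $M_1$ is.

Conversely, suppose that $M_1\ne\emptyset$. Let $g(t)$ be the supremum of those $a\in(0,1]$ for which $M_1\cap\{\kappa_1\ge a\}$ is a $(t/2)$-net of $M_1$. This function is tame. It is positive because the bounded set $M_1$ has a finite $(t/2)$-net.

By (F2), $g(1/k)>k^{-\nu}$ for large $\nu$ and $k$. So every point of $M_1$ is within $1/(2k)$ of some $x'\in M_1$ with $\kappa_1(x')\ge k^{-\nu}$. By Step 3, a point of $G$ within $1/K_E\le1/(2k)$ of $x'$ belongs to $\hat M$. This proves (14).

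**Step 5: choosing the parameters.** Given $T$, put $k_\nu=\lfloor T^{1/\nu^{cE}}\rfloor$, which is nonincreasing in $\nu$. Call $\nu$ *admissible* if $4\le\nu\le k_\nu$. Perform the run $(\nu,k_\nu)$ for each admissible $\nu$. If there is none, return anything.

Measure the distance between outputs as in (14). Return the output of the least admissible $\hat\nu$ that is within $2/k_{\nu'}$ of the output of every admissible $\nu'\ge\hat\nu$. The largest admissible index passes this test, so $\hat\nu$ exists.

For large $T$, the index $\nu_*$ is admissible, and (14) holds for all admissible $\nu'\ge\nu_*$. Since $1/k_{\nu_*}\le1/k_{\nu'}$, the index $\nu_*$ passes the test. Hence $\hat\nu\le\nu_*$, and the returned output has error at most $3/k_{\nu_*}$. This is eventually at most $T^{-\theta}$, with $\theta=1/(2\nu_*^{cE})$.

There are at most $T$ runs. Each uses $O(T^n)$ net points and $E$ horizons of length at most $T$. The total cost is $O(T^{n+2})$. ∎

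## C Proofs of Section 4.3

### C.1 Proof of Theorem 3

**A scalar clock.** For $c\in[0,1]$, let $\omega_K(c)$ be the output of the module on $f_1=\frac c2(y-1)^2$, with $Y=[0,1]$. There are integers $p$ and $K_*$ such that, for $K\ge K_*$,

$$\omega_K(c)\ge\tfrac12\ \text{ if }c\ge K^{-1/p},\qquad\omega_K(c)\le\tfrac14\ \text{ if }c\le\tfrac14K^{-p}.\tag{15}$$

For (4), $\omega_K(c)=1-(1-c)^K$, and $p=K_*=1$ works. For (8) with $K\ge4$,

$$\omega_K(c)=\frac{c}{c+\epsilon_1}\Big(1-\big(1-K^{-1/2}(c+\epsilon_1)\big)^K\Big).$$

This is at most $Kc$, and it tends to $1$ uniformly over $c\ge K^{-1/(2\nu)}$. So $p=2\nu$ works.

**The two problems.** Leader $i$ chooses $c_i\in[0,1]^{n_i}$. If $i\ge2$, it also chooses a label $j_{i-1}\in\{0,\dots,n_{i-1}\}$. We encode both choices by taking $X_i$ to be a union of disjoint unit cubes in $\mathbb R^{n_i}$, one for each label. The follower has variables $y_{i,l},z_{i,l}\in[0,1]$ for $1\le l\le n_i$, and

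$$f_1=\frac12\sum_{i,l}\Big(c_{i,l}(y_{i,l}-1)^2+\tfrac14c_{i,l}^{Np^2}(z_{i,l}-1)^2\Big).$$

Both modules act on each coordinate separately.

Let $\rho$ be the continuous function that is $0$ on $(-\infty,\frac14]$, is $1$ on $[\frac12,\infty)$, and is affine in between. For $0\le j\le n_i$, set

$$e_{i,j}=\max\{1-\rho(z_{i,j}),\ \rho(y_{i,j+1})\},$$

where the first term is omitted if $j=0$ and the second if $j=n_i$. Put $e_i=e_{i,j_i}$ for $i<L$, and $e_L=\min_je_{L,j}$. With the empty maximum equal to $0$, the two UL objectives are

$$F^{\rm lo}=\max_{i\text{ even}}e_i,\qquad F^{\rm hi}=1-\max_{i\text{ odd}}e_i.$$

Both are semialgebraic and Lipschitz, with values in $[0,1]$.

**Their true values.** The minimum-norm response is $y_{i,l}=z_{i,l}=\mathbf 1[c_{i,l}>0]$. If $j$ is the number of leading positive coordinates of $c_i$, then $e_{i,j}=0$. So $e_L=0$ always, and for $i<L$, leader $i+1$ can force $e_i=0$ by its choice of label.

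The minimizing leaders thus force $F^{\rm lo}=0$, and the maximizing leaders force $F^{\rm hi}=1$. The values are $0$ and $1$.

**Windows.** A *window* is an interval $[\alpha,\alpha^N]$ with $\alpha\ge1$. Starting from $\min H$, repeatedly choose the least horizon that exceeds the $N$-th power of the previous choice. By hypothesis, fewer than $D$ horizons are chosen. Hence $H$ is covered by $D-1$ windows.

If $c_{i,l}=\alpha^{-1/p}$, then (15) shows that, at a horizon $K\in H$,

$$\rho(y_{i,l})=1\ \text{ if }K\ge\alpha,\qquad\rho(z_{i,l})=0\ \text{ if }K\le\alpha^N.\tag{16}$$

**A comparison game.** We play the two problems side by side. In an odd round $i$, an opponent chooses $x_i^{\rm lo}$ and we reply with $x_i^{\rm hi}$. In an even round, the opponent chooses $x_i^{\rm hi}$ and we reply with $x_i^{\rm lo}$. We give a strategy that ensures

$$\varphi_K^{\rm hi}(x^{\rm hi})\le\varphi_K^{\rm lo}(x^{\rm lo})\qquad\text{for all }K\in H.\tag{17}$$

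Our reply in round $i$ is made in the problem whose objective contains $e_i$, and we evaluate $e_i$ in that problem. We choose $c_i$ there. For $i<L$, the opponent chooses $j_i$ there in the next round. The labels in our own replies are irrelevant.

Say that $e_i$ *settles* $K$ if $e_i=1$ at horizon $K$. In that case $\varphi_K^{\rm lo}=1$ or $\varphi_K^{\rm hi}=0$, so (17) holds for $K$. We maintain the following invariant:

> Just before our reply in round $i$, the horizons not settled by $e_1,\dots,e_{i-1}$ are covered by $D_{i-1}-1$ windows.

It holds for $i=1$. In round $i$, list the left endpoints of these windows as $\alpha_1\le\dots\le\alpha_{D_{i-1}-1}$, with repetitions if necessary. Recall that $D_{i-1}=(n_i+1)D_i$. Reply with

$$c_{i,l}=\alpha_{lD_i}^{-1/p},\qquad l=1,\dots,n_i.$$

Suppose that $K$ is not yet settled and that $e_{i,j}<1$ at $K$. By (16), $K>\alpha_{jD_i}^N$ if $j\ge1$, and $K<\alpha_{(j+1)D_i}$ if $j<n_i$. So $K$ lies in a window whose index is strictly between $jD_i$ and $(j+1)D_i$. There are $D_i-1$ such windows.

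For $i<L$, this restores the invariant whichever label $j_i$ is chosen. For $i=L$ there are no such windows, because $D_L=1$. Every remaining horizon then has $e_{L,j}=1$ for all $j$, and is settled by $e_L$. This proves (17).

**Conclusion.** We show by backward induction that $V_i^{\rm hi}(x^{\rm hi}_{\le i})\le V_i^{\rm lo}(x^{\rm lo}_{\le i})$ at every position reached by our strategy after round $i$. For $i=L$ this is (17). The map $A_i$ preserves the inequality.

For odd $i$, every $x_i^{\rm lo}$ has a reply, so the inequality passes to coordinatewise infima. For even $i$, every $x_i^{\rm hi}$ has a reply, so it passes to coordinatewise suprema.

Thus $A_0(V_0^{\rm hi})\le A_0(V_0^{\rm lo})$, while the true values are $1$ and $0$. One of the two errors is at least $\frac12$. ∎

The proof used only that $H$ is covered by $D-1$ windows. For $N=2$ this holds for $[2,2^{2^{D-1}}]$, which gives Remark 4.

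### C.2 Proof of Corollary 1

Assume statement 2. For large $t$, choose $D$ horizons in $H_t$ that maximize $\min_j(\log K_{j+1}/\log K_j)$. This quantity tends to infinity, so Theorem 1 shows that (7) converges for every problem in statement 1.

If statement 2 fails, there is an integer $N\ge2$ for which Theorem 3 applies to infinitely many $H_t$. Use its two problems with module (4). Their unrolled objectives converge tamely by Theorem 4, and their limits are semialgebraic. On one of them the error is at least $\frac12$ infinitely often, so statement 1 fails. ∎

## D Proofs of Section 4.4

### D.1 Proof of Theorem 4

Take $q$ and $\gamma$ from (11). By (F3), there is $C\ge1$, which we also take to bound the Lipschitz constant of $F$, such that

$$f_1(x,y_K(x))-f_1^*(x)\le C/K,\qquad\|y_K(x)-y_K(x')\|\le CK\|x-x'\|.$$

The second bound holds because each step is nonexpansive in $y$ and Lipschitz in $x$. Since the distance to each minimizer is nonincreasing, we also have

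$$\|y_K(x)-y_\infty(x)\|\le2\operatorname{dist}(y_K(x),S_1(x)).$$

Put $p=2q+1$ and $\kappa=\min\{\gamma,1/(3C)\}$. Suppose that $a=K^{-1/p}\le\kappa(x')$ and $\|x-x'\|\le K^{-p}$. Then $C/K\le a^{2q}$, so (11) gives $\|y_K(x')-y_\infty(x')\|\le2a^2$. Moreover,

$$\|x-x'\|+\|y_K(x)-y_K(x')\|\le2CK^{-2}\le a^2.$$

Hence $|\varphi_K(x)-\varphi_\infty(x')|\le3Ca^2\le a$. This is tame convergence.

Lemma 1 requires only the gauge to be tame. Let $N$ be its exponent for $\kappa$ on $X$, and take $N_0=p^2N$. The pairs $(K_j^{-1/p},K_j^{-p})$ then satisfy (10). With $\Psi=\max_j\varphi_{K_j}$ and $K_1$ large, every $x$ therefore lies within $1/K_1$ of some $x'$ such that

$$\varphi_\infty(x')\le\Psi(x)+K_1^{-1/p}.$$

This gives $\liminf\min\Psi\ge\inf\varphi_\infty$. Pointwise convergence of $\Psi$ to $\varphi_\infty$ gives $\limsup\min\Psi\le\inf\varphi_\infty$. Applying the last display to a minimizer of $\Psi$ proves the final assertion. ∎

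### D.2 Proof of Theorem 5

Let $\lambda_1=1+s$, and let $\lambda_2\in I=(1+s/2,1+s)$ be chosen below. Take $X=[0,\frac12]$ and follower variables $(y_i,z_i)\in[0,2]\times[0,1]$ for $i=1,2$, all initialized at zero. Put

$$\beta_i(\tau)=\big(\max\{0,(\tau-1)(\lambda_i-\tau)\}\big)^2.$$

With $\rho$ as in Appendix C.1, define

$$f_1=-\sum_{i=1}^2\Big[\frac{\lambda_i-1}{2s}(y_i+x)^2+\frac{z_i^2}2+\beta_i(y_i+x)z_i\Big],\qquad F=\rho(2-y_1+z_1+z_2).$$

These functions are semialgebraic. We have $|\beta_i'|\le s^3/2$, and $\beta_i'$ is $2s^2$-Lipschitz. So $f_1(x,\cdot)$ is $2$-smooth on $Y$.

*The dynamics.* The two pairs evolve independently. For one pair, drop the index $i$ and write $\tau_k=y_k+x$. Then

$$\tau_k=\min\{\lambda^kx,\,2+x\},\qquad z_{k+1}=\min\{1,\,(1+s)z_k+s\beta(\tau_k)\}.$$

To verify this, note that the stated sequence $\tau_k$ visits the open interval $(1,\lambda)$ at most once. We have $z_k=0$ up to and including that visit, and $\beta'(\tau_k)=0$ at all other times. So the coupling term $\beta'(\tau_k)z_k$ in the update of $y$ always vanishes.

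For $x=0$ all variables stay at zero. For $x>0$ we have $y_i\to2$. In that case $z_i$ stays at zero if $x$ is a negative integer power of $\lambda_i$, and tends to $1$ otherwise. If $\log\lambda_1/\log\lambda_2$ is irrational, no $x\in(0,\frac12]$ is such a power of both numbers. Then $\varphi_\infty\equiv1$.

*Choosing $\lambda_2$.* Fix an integer $k_*$ with $\lambda_1^{k_*}\ge3$. For large $t$, put $k_t=\min H_t-k_*$ and $x_t=\lambda_1^{-k_t}\in X$. At $x_t$, every horizon in $H_t$ has $y_1=2$ and $z_1=0$.

Let $O_t$ be the set of $\lambda_2\in I$ for which $z_2<\frac14$ at $x_t$ for every horizon in $H_t$. It is open, since it involves finitely many iterates, each continuous in $\lambda_2$. It contains every point of $I$ of the form $\lambda_1^{k_t/l}$ with $l\in\mathbb N$, because $z_2$ then stays at zero.

These points become dense in $I$ as $k_t\to\infty$. By the Baire category theorem, some $\lambda_2$ lies in infinitely many $O_t$ and avoids the countable set where $\log\lambda_1/\log\lambda_2$ is rational. For this $\lambda_2$ we have $\varphi_\infty\equiv1$, and for infinitely many $t$ we have $\varphi_K(x_t)=0$ for all $K\in H_t$. ∎
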